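\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\begin{document}

\title{A Short Proof of the Gaussian Limit for the Time-Dependent
Partial Area under the ROC Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-dependent partial area under the ROC curve (pAUC) measures how well
a biomarker predicts failure by a given time when few false positives can be
tolerated. Hung and Chiang (2011) estimated it from censored data through
Akritas's estimator of a joint survivor function, and obtained a uniform
linear approximation and a Gaussian limit. We give a shorter and more
elementary proof. A counting identity removes the estimated quantile and the
double sum from the estimator with an error of at most $2/n$. What is left is
linearized by one deterministic inequality. The only inputs are Akritas's
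theorem, from which the original proof also starts, and Donsker's theorem on
the line. No $U$-process, quantile process, or functional delta method is
needed. The argument also shows that the original density conditions can be
dropped when the conditional survival probability is positive.
\end{abstract}

\section{Introduction}

A diagnostic marker is usually judged by its receiver operating
characteristic (ROC) curve, which records the true positive rate attained at
each false positive rate (FPR). When only an FPR below some level $\alpha$ is
acceptable, the natural summary is the area under that part of the curve, the
pAUC (McClish (1989), Dodd and Pepe (2003)). For survival outcomes, Heagerty,
Lumley, and Pepe (2000) took the cases at time $t$ to be the subjects who have
failed by then, so that the curve and its summaries become functions of time.

Hung and Chiang (2011) introduced a closed-form estimator of the
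time-dependent pAUC under marker dependent censoring. Their main theorem
approximates its error by an average of independent processes and deduces a
Gaussian limit. The proof starts from the expansion of Akritas (1994) for the
joint survivor function and has two stages. The first treats the statistic at
a fixed marker threshold. It uses the uniform consistency of the conditional
Kaplan--Meier estimator, the Hoeffding decomposition, and a maximal inequality
of Sherman (1994) for degenerate $U$-processes. The second accounts for the
estimated threshold. It uses the Hadamard differentiability of a family of
quantiles (Daouia, Florens, and Simar (2008)), the functional delta method,
and a lemma on randomly indexed processes. A functional central limit theorem
is then applied to the resulting influence functions.

For binary disease status, it is well known that the pAUC can be written
without a threshold, as the mean of a truncated placement value. See Cai and
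Dodd (2008), Wang and Chang (2011), and Yang, Lu, and Zhao (2017). Zhou (n.d.)
observed that the estimator based on this form is the Mann--Whitney estimator
with linear interpolation. It is also known that integration removes the need
for a density at a quantile; Zwingmann and Holzmann (2016) showed this for the
expected shortfall. More recently, Beare and Kaji (2026) proved by the delta
method that the empirical ROC process converges in $L^1$ when the curve is
absolutely continuous. Their theorem concerns one curve and uncensored data.

We combine the placement value idea with a second classical device, the
passage from the Mann--Whitney count to the rank sum in the pooled sample
(Mann and Whitney (1947)). Together they express the numerator of the
estimator through an \emph{unweighted} sample mean of a \emph{monotone}
function of the marker. The marker is never censored, and the level sets of a
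monotone function are half-lines. Both stages of the original proof can
therefore be replaced by an elementary inequality involving the ordinary
empirical distribution of the marker.

Section 2 recalls the estimator and states the theorem and its consequences.
Section 3 discusses what the argument uses. The conditions and all proofs are
given in the Appendix.

\section{Estimation and Inferences}

We keep the notation of Hung and Chiang (2011), referring throughout to the
arXiv version of their paper.

\subsection{Estimation}

Let $T>0$ be a failure time, $C$ a censoring time, and $Y$ a marker with a
continuous distribution. The times $T$ and $C$ are independent given $Y$. One
observes $n$ independent copies $(X_i,\delta_i,Y_i)$ of $(X,\delta,Y)$, where
$X=T\wedge C$ and $\delta=I(X=T)$. Write $S(t,y)=P(T>t,Y>y)$,
$S_T(t)=S(t,-\infty)$, and $S_Y(y)=S(0,y)$, and let $S_T(t|y)$ and $S_X(t|y)$
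be the survivor functions of $T$ and $X$ given $Y=y$. Fix $\tau$ with
$P(X>\tau)>0$. The pAUC is defined when both cases and controls exist, so we
work on $\mathcal T=\{t\in(0,\tau]:S_T(t)<1\}$.

For $\alpha\in(0,1]$, put $FPR_t(y)=S(t,y)/S_T(t)$ and
$q_{\alpha t}=\inf\{y:FPR_t(y)\le\alpha\}$. For $i\ne j$, let
\[
h_{ij}(t,y)=(1-S_T(t|Y_i))S_T(t|Y_j)I(Y_i>Y_j>y),\qquad H(t,y)=E[h_{ij}(t,y)].
\]
The time-dependent pAUC is
\begin{equation}
\theta_t=\theta_t(q_{\alpha t})=\frac{H(t,q_{\alpha t})}{D(t)},
\qquad D(t)=S_T(t)(1-S_T(t)).
\end{equation}

The estimator of Akritas (1994) is
$\widehat S(t,y)=n^{-1}\sum_i\widehat S_T(t|Y_i)I(Y_i>y)$, where
\[
\widehat S_T(t|y)=\prod_{\{i:X_i\le t,\,\delta_i=1\}}
\Big\{1-\frac{K_i(y)}{\sum_jI(X_j\ge X_i)K_j(y)}\Big\}.
\]
Here $K_i(y)=I(|\widehat S_Y(Y_i)-\widehat S_Y(y)|<\lambda)$, $\lambda$ is a
bandwidth, $\widehat S_Y$ is the empirical survivor function of the markers,
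and $0/0=0$. Observe that $0\le\widehat S_T(t|y)\le1$ and
$\widehat S(0,y)=\widehat S_Y(y)$. Set $\widehat S_T(t)=\widehat S(t,-\infty)$
and $\widehat q_{\alpha t}=\inf\{y:\widehat S(t,y)\le\alpha\widehat S_T(t)\}$.
The estimator of Hung and Chiang (2011) is
\begin{equation}
\widehat\theta_t=\frac{\widehat H(t,\widehat q_{\alpha t})}{\widehat D(t)}
=\frac{n^{-2}\sum_{i\ne j}(1-\widehat S_T(t|Y_i))\widehat S_T(t|Y_j)
I(Y_i>Y_j>\widehat q_{\alpha t})}{\widehat S_T(t)(1-\widehat S_T(t))}.
\label{est}
\end{equation}

To describe its limit, let
$M_i(t)=\delta_iI(X_i\le t)+\ln S_T(t\wedge X_i|Y_i)$ and
\begin{align*}
\xi_i(t)&=-S_T(t|Y_i)\int_0^t\frac{dM_i(u)}{S_X(u|Y_i)},
\qquad Z_i(t)=S_T(t|Y_i)+\xi_i(t),\\
V_i(t,y)&=Z_i(t)I(Y_i>y)-S(t,y),\\
U_i(t,y)&=E[h_{ij}(t,y)+h_{ji}(t,y)|Y_i]-2H(t,y)\\
&\qquad+(S_Y(Y_i)-S(t,y))\xi_i(t)I(Y_i>y).
\end{align*}
With $\eta(t)=\theta_t\,(2S_T(t)-1)$, their influence function
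$\Psi_{\alpha i}$ is given by
\begin{equation}
\begin{split}
D(t)\Psi_{\alpha i}(t)={}&U_i(t,q_{\alpha t})+\eta(t)V_i(t,-\infty)\\
&+(\alpha S_T(t)-S_Y(q_{\alpha t}))
(V_i(t,q_{\alpha t})-\alpha V_i(t,-\infty)).
\end{split}
\label{psi}
\end{equation}

\medskip
\noindent\textbf{Theorem.} \emph{Under the conditions of Hung and Chiang
(2011), which enter only through (A0)--(A2) in the Appendix,
\begin{equation}
\sup_{t\in\mathcal T}\Big|\widehat D(t)\sqrt n(\widehat\theta_t-\theta_t)
-\frac{D(t)}{\sqrt n}\sum_{i=1}^n\Psi_{\alpha i}(t)\Big|=o_p(1).
\label{whole}
\end{equation}
For every $\tau_1\in\mathcal T$,
\begin{equation}
\sup_{t\in[\tau_1,\tau]}\Big|\sqrt n(\widehat\theta_t-\theta_t)
-\frac1{\sqrt n}\sum_{i=1}^n\Psi_{\alpha i}(t)\Big|=o_p(1),
\label{main}
\end{equation}
and $\sqrt n(\widehat\theta_t-\theta_t)$ converges weakly in
$\ell^\infty[\tau_1,\tau]$ to a centered Gaussian process with covariance
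$\Sigma_\alpha(s,t)=E[\Psi_{\alpha i}(s)\Psi_{\alpha i}(t)]$.}
\medskip

The original statement gives the time range as $(0,\tau]$. Its uniformity has
to be read as in (\ref{main}), because the denominator $D(t)$ vanishes as
$t\downarrow0$. An example at the end of the Appendix shows that both
(\ref{main}) and the weak convergence can fail with $(0,\tau]$ in place of
$[\tau_1,\tau]$, even without censoring. Once the denominators are cleared, as
in (\ref{whole}), the approximation does hold over the entire range.

The proof gives a little more. Conditions (A1)--(A2), which require densities,
are unnecessary for $\alpha=1$. They are also unnecessary if $S_T(\tau|Y)>0$
almost surely, and then (\ref{whole}) and (\ref{main}) hold uniformly in
$\alpha\in(0,1]$. For complete data, the theorem holds with $I(T_i>t)$ in place
of both $\widehat S_T(t|Y_i)$ and $Z_i(t)$, that is, with
$\xi_i(t)=I(T_i>t)-S_T(t|Y_i)$.

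\subsection{Inferences on the Time-Dependent pAUC}

The limits used for inference follow directly. If $\Sigma_\alpha(t,t)>0$ and
$\widehat\Sigma_\alpha(t,t)$ is any consistent estimator of it, then
$\sqrt n(\widehat\theta_t-\theta_t)/\widehat\Sigma_\alpha^{1/2}(t,t)$ is
asymptotically standard normal. The proof represents the error, up to a
negligible term, as a bounded linear image of $\widehat S-S$. Convergence is
therefore joint over any two levels $\alpha<\alpha'$ that satisfy the
conditions, and the area over the FPR range $[\alpha,\alpha']$ has influence
function $\Psi_{\alpha'i}-\Psi_{\alpha i}$. For two independent groups of sizes
$n_1$ and $n-n_1$ with $n_1/n\to\kappa\in(0,1)$, the error in the estimated
difference of the pAUCs, multiplied by $\sqrt n$, has a Gaussian limit with
covariance
$\kappa^{-1}\Sigma^{(1)}_\alpha+(1-\kappa)^{-1}\Sigma^{(2)}_\alpha$.

\section{Discussion}

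In the original proof, the density of the control markers enters once in a
denominator, through the quantile, and once in a numerator, through the
derivative of the area. The two factors cancel. In the present proof they
never appear, and even the consistency of $\widehat q_{\alpha t}$ is not used.
We use only that the estimated control mass above $\widehat q_{\alpha t}$ is
within $1/n$ of its target.

Likewise, nothing is asked of the individual weights $\widehat S_T(t|Y_i)$
except that they lie in $[0,1]$ and equal one at $t=0$. Inequality
(\ref{bound}) holds for all such weights and every sample of distinct markers.
This is why the smoothed and the complete-data estimators need only one proof.
Like Hung and Chiang (2011), we take the large sample behavior of $\widehat S$
from Akritas (1994). Variance estimation, resampling, and data-driven
bandwidths are separate questions and are not treated here.

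\bigskip
\begin{center}
{\large APPENDIX}
\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Let $\|\cdot\|$ be the supremum norm over $[0,\tau]\times[-\infty,\infty)$.
Outer probability is understood where necessary. Hung and Chiang (2011) adopt
the regularity and bandwidth assumptions of Akritas (1994). We use these only
through Akritas's conclusions about $\widehat S$, namely the representation in
his Theorem 3.1 and the accompanying weak convergence.

\begin{description}
\item[(A0)] The variables $V_i(t,y)$ are centered and square integrable,
\[
\Big\|\sqrt n(\widehat S-S)-n^{-1/2}\sum_{i=1}^nV_i\Big\|=o_p(1),
\]
and $\sqrt n(\widehat S-S)$ converges weakly under $\|\cdot\|$ to a tight
centered Gaussian process.
\end{description}
Their two further conditions are as follows.
\begin{description}
\item[(A1)] The density $f_t(y)=-\partial FPR_t(y)/\partial y$ exists, and
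$\inf_tf_t(q_{\alpha t})>0$.
\item[(A2)] As $d\to0$,
$\ \sup_t|d^{-1}\{FPR_t(q_{\alpha t}+d)-FPR_t(q_{\alpha t})\}
+f_t(q_{\alpha t})|\to0$.
\end{description}

Let $\mu$ be the law of $Y$ and $\mu_n$ the empirical measure of
$Y_1,\dots,Y_n$. Write $\mu f=\int f\,d\mu$ and $x^+=\max(x,0)$, and put
\[
\epsilon_n=2\|\widehat S-S\|,\qquad
\omega_n(d)=\sup\{|\mu_n(J)-\mu(J)|:J\text{ an interval},\ \mu(J)\le d\}.
\]
We have $\epsilon_n>0$ because $\widehat S_Y$ has jumps, and
$\epsilon_n=O_p(n^{-1/2})$ by (A0). The equicontinuity part of Donsker's
theorem (van der Vaart (2000), Theorems 18.14 and 19.3) states that
$\lim_{d\downarrow0}\limsup_nP(\sqrt n\,\omega_n(d)>x)=0$ for every $x>0$.
Since $\omega_n$ is nondecreasing, $\omega_n(\epsilon_n)=o_p(n^{-1/2})$.

\medskip
\noindent\textbf{Asymptotic Gaussian Process of $\widehat\theta_t$:}
\medskip

For $t\in\mathcal T$, abbreviate $q=q_{\alpha t}$,
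$\widehat q=\widehat q_{\alpha t}$, $H=H(t,q)$,
$\widehat H=\widehat H(t,\widehat q)$, and $I_q(y)=I(y>q)$. Define
\[
a=\alpha S_T(t),\quad g(y)=a-S(t,y),\qquad
\widehat a=\alpha\widehat S_T(t),\quad
\widehat g(y)=\widehat a-\widehat S(t,y).
\]
The functions $g$ and $\widehat g$ are nondecreasing and at most one, and
$|\widehat g-g|\le\epsilon_n$. Since $Y$ has a continuous distribution, the
$Y_i$ are almost surely distinct and $S(t,q)=a$. In particular, $g^+=gI_q$.

\medskip
\noindent\emph{Step 1: Removing the quantile.}
A case--control pair is a subject--control pair that is not a
control--control pair. Hence
\begin{equation}
\begin{split}
H&=P(T_2>t,\,Y_1>Y_2>q)-P(T_1>t,\,T_2>t,\,Y_1>Y_2>q)\\
&=\mu g^+-a^2/2,
\end{split}
\label{pop}
\end{equation}
by conditioning on $Y_1$ in the first term and by symmetry in the second. With
$w_j=\widehat S_T(t|Y_j)$ and $b=\widehat S(t,\widehat q)$, the same count in
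the sample gives
\[
\widehat H=\mu_n(b-\widehat S(t,\cdot))^+-\frac{b^2}2
-\frac1{n^2}\sum_{j:Y_j>\widehat q}\Big(w_j-\frac{w_j^2}2\Big).
\]
The last term removes the diagonal $i=j$ and is at most $1/n$ in size. The
first two terms together form a $1$-Lipschitz function of $b\in[0,1]$, being a
difference of two nondecreasing $1$-Lipschitz functions. Also
$|b-\widehat a|\le1/n$, since the jumps of $\widehat S(t,\cdot)$ are at most
$1/n$. Thus
\begin{equation}
|\widehat H-(\mu_n\widehat g^+-\widehat a^2/2)|\le2/n.
\label{samp}
\end{equation}

\medskip
\noindent\emph{Step 2: Linearization.}
For bounded functions $v(t,y)$ that are measurable in $y$, define
\[
(Lv)(t)=\int v(0,y)\,dg^+(y)
+\int_q^\infty\{\alpha v(t,-\infty)-v(t,y)\}\,d\mu(y)-\alpha a\,v(t,-\infty).
\]
This map is linear, and $|(Lv)(t)|\le4\|v\|$. Because
$g^+(x)=\int I(x>y)\,dg^+(y)$,
\[
L(\widehat S-S)(t)=(\mu_n-\mu)g^++\mu\{(\widehat g-g)I_q\}-a(\widehat a-a).
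\]
Together with (\ref{pop}) and $g^+=gI_q$, this yields the identity
\begin{equation}
\begin{split}
&(\mu_n\widehat g^+-\widehat a^2/2)-H-L(\widehat S-S)(t)\\
&\qquad=\mu(\widehat g^+-\widehat gI_q)+(\mu_n-\mu)(\widehat g^+-g^+)
-(\widehat a-a)^2/2.
\end{split}
\label{rem}
\end{equation}

The integrand $\widehat g^+-\widehat gI_q$ lies in $[0,\epsilon_n]$. It
vanishes where $|g|>\epsilon_n$, since $\widehat g$ and $g$ have the same sign
there. So the first term on the right of (\ref{rem}) lies between $0$ and
$\epsilon_nm(\epsilon_n)$, where
\[
m(\epsilon)=\sup_{t\in\mathcal T}\mu\{y:|g(y)|\le\epsilon\}.
\]

For the second term, note that the sets $\{\widehat g>s\}$ and $\{g>s\}$ are
nested half-lines, possibly empty, and so differ by an interval $J_s$. By
Fubini's theorem, $\int_0^1\mu(J_s)\,ds=\mu|\widehat g^+-g^+|\le\epsilon_n$.
Each $J_s$ can be cut into at most $1+\mu(J_s)/\epsilon_n$ intervals of
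$\mu$-measure at most $\epsilon_n$. Therefore
\begin{align*}
|(\mu_n-\mu)(\widehat g^+-g^+)|&\le\int_0^1|\mu_n(J_s)-\mu(J_s)|\,ds\\
&\le\omega_n(\epsilon_n)\int_0^1\Big(1+\frac{\mu(J_s)}{\epsilon_n}\Big)ds
\le2\omega_n(\epsilon_n).
\end{align*}
With (\ref{samp}), we obtain the deterministic inequality
\begin{equation}
\sup_{t\in\mathcal T}|\widehat H-H-L(\widehat S-S)(t)|
\le\epsilon_nm(\epsilon_n)+2\omega_n(\epsilon_n)+\epsilon_n^2+2/n.
\label{bound}
\end{equation}

The right side is $o_p(n^{-1/2})$ provided that $m(\epsilon)\to0$ as
$\epsilon\downarrow0$. To check this, write
$g(y)=S_T(t)(\alpha-FPR_t(y))$. By (A1)--(A2) and $S_T(\tau)>0$, there is
$c>0$ such that $|g(q\pm d)|\ge cd$ for all $t$ and all sufficiently small
$d>0$. For $\epsilon<cd$, monotonicity of $g$ gives
$m(\epsilon)\le\sup_x\mu([x-d,x+d])$. This bound tends to zero with $d$,
because a continuous distribution function is uniformly continuous.

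\medskip
\noindent\emph{Step 3: The ratio.}
Both $\theta_t$ and $\widehat\theta_t$ lie in $[0,1]$, and $\widehat H=0$
whenever $\widehat D=0$. Suppressing the argument $t$, we have
\begin{align*}
\widehat D(\widehat\theta_t-\theta_t)&=\widehat H-H-\theta_t(\widehat D-D),\\
\widehat D-D&=(1-2S_T)(\widehat S_T-S_T)-(\widehat S_T-S_T)^2.
\end{align*}
Put $(\mathcal Lv)(t)=(Lv)(t)+\eta(t)v(t,-\infty)$, a linear map of norm at
most $5$. By (\ref{bound}) and then (A0), uniformly on $\mathcal T$,
\begin{equation}
\widehat D\sqrt n(\widehat\theta_t-\theta_t)
=\mathcal L\{\sqrt n(\widehat S-S)\}+o_p(1)
=\frac1{\sqrt n}\sum_{i=1}^n\mathcal LV_i+o_p(1).
\label{lin}
\end{equation}
On $[\tau_1,\tau]$, we have $D\ge S_T(\tau)(1-S_T(\tau_1))>0$ and
$|\widehat D-D|\le\epsilon_n$, while (\ref{lin}) is uniformly $O_p(1)$. We may
thus replace $\widehat D$ by $D$ and divide. The continuous mapping theorem,
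applied to the bounded linear map $D^{-1}\mathcal L$, gives a centered
Gaussian limit in $\ell^\infty[\tau_1,\tau]$.

\medskip
\noindent\emph{Step 4: Agreement with (\ref{psi}).}
It remains to check that $\mathcal LV_i=D\Psi_{\alpha i}$. Write
$s_i=S_T(t|Y_i)$, $Z_i=Z_i(t)$, and $I_i=I(Y_i>q)$. Substituting $V_i$ in
$\mathcal L$ and using $\int_q^\infty S(t,y)\,d\mu(y)=aS_Y(q)-\mu g^+$ gives
\begin{equation}
\begin{split}
(\mathcal LV_i)(t)={}&g^+(Y_i)+(S_Y(Y_i)-S_Y(q))Z_iI_i+aS_Y(q)-2\mu g^+\\
&+\{\eta(t)+\alpha(S_Y(q)-a)\}V_i(t,-\infty).
\end{split}
\label{infl}
\end{equation}
On the other hand,
\begin{align*}
E[h_{ij}(t,q)+h_{ji}(t,q)|Y_i]
&=(1-s_i)g^+(Y_i)+s_i(S_Y(Y_i)-S(t,Y_i))I_i\\
&=g^+(Y_i)+(S_Y(Y_i)-a)s_iI_i.
\end{align*}
Hence $U_i(t,q)=g^+(Y_i)+(S_Y(Y_i)-a)Z_iI_i-2\mu g^++a^2$ by (\ref{pop}).
Inserting this and $V_i(t,q)=Z_iI_i-a$ in (\ref{psi}) gives exactly
(\ref{infl}). This proves (\ref{whole}) and (\ref{main}). Finally,
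$\Psi_{\alpha i}(t)$ is centered and square integrable by (A0) and
(\ref{infl}), so the multivariate central limit theorem identifies the
limiting covariance as $\Sigma_\alpha$. \hfill$\square$

\medskip
\noindent\textbf{Extensions Stated in Section 2.1:}
\medskip

Conditions (A1)--(A2) served only to control the first term on the right of
(\ref{rem}). If $\alpha=1$, then $q=-\infty$ and $\widehat g\ge0$, so that
term is zero. For any $\alpha$, the set $J=\{|g|\le\epsilon\}$ is an interval
across which $S(t,\cdot)$ falls by at most $2\epsilon$. Thus
$\int_JS_T(\tau|y)\,d\mu(y)\le\int_JS_T(t|y)\,d\mu(y)\le2\epsilon$, and
\[
m(\epsilon)\le P(S_T(\tau|Y)<\sqrt\epsilon)+2\sqrt\epsilon.
\]
If $S_T(\tau|Y)>0$ almost surely, this tends to zero. Neither this bound nor
the other constants in the proof depend on $\alpha$, which gives the
uniformity in $\alpha$.

For complete data, take $w_i=Z_i(t)=I(T_i>t)$. The representation in (A0) is
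then exact, and the weak convergence is that of the bivariate empirical
distribution function. Steps 1--4 apply unchanged.

\medskip
\noindent\textbf{Behavior near $t=0$:}
\medskip

Let $T$ be unit exponential and $Y$ standard normal, with $T$, $Y$, and $C$
independent and $C>\tau$. Take $\alpha<1$, so that (A1)--(A2) hold. For
$t\le\tau$, direct integration gives $Z_i(t)=I(T_i>t)$, and (\ref{infl})
reduces to
\[
\Psi_{\alpha i}(t)=\frac{S_T(t)-I(T_i>t)}{D(t)}\,B_i,
\qquad B_i=(\alpha-S_Y(Y_i))^+-\frac{\alpha^2}2.
\]
Hence $\Sigma_\alpha(t,t)=(\alpha^3/3-\alpha^4/4)/D(t)\to\infty$ as
$t\downarrow0$. No Gaussian process with this covariance has bounded paths on
$(0,\tau]$.

Next, let $T_k$ be the smallest failure time. Then
\[
\frac1n\sum_{i=1}^n\Psi_{\alpha i}(T_k)=\frac{B_k}{nD(T_k)}+o_p(1),
\]
which converges in distribution to $B_1/W$, where $W$ is a unit exponential
variable independent of $B_1$. This limit exceeds $2$ in absolute value with
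positive probability, whereas $|\widehat\theta_t-\theta_t|\le1$ for all $t$.
So the supremum in (\ref{main}) cannot be extended to $(0,\tau]$.

\bigskip
\begin{center}
{\large REFERENCES}
\end{center}

\begin{description}
\item[] Akritas, M. G. (1994). Nearest neighbor estimation of a bivariate
distribution under random censoring. {\em Annals of Statistics} {\bf 22},
1299--1327.
\item[] Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the
P-P process in $L^1[0,1]$. arXiv:2601.18390.
\item[] Cai, T. and Dodd, L. E. (2008). Regression analysis for the partial
area under the ROC curve. {\em Statistica Sinica} {\bf 18}, 817--836.
\item[] Daouia, A., Florens, J. P., and Simar, L. (2008). Functional
convergence of quantile-type frontiers with application to parametric
approximations. {\em Journal of Statistical Planning and Inference}
{\bf 138}, 708--725.
\item[] Dodd, L. E. and Pepe, M. S. (2003). Partial AUC estimation and
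regression. {\em Biometrics} {\bf 59}, 614--623.
\item[] Heagerty, P. J., Lumley, T., and Pepe, M. S. (2000). Time-dependent
ROC curves for censored survival data and a diagnostic marker.
{\em Biometrics} {\bf 56}, 337--344.
\item[] Hung, H. and Chiang, C. T. (2011). Nonparametric methodology for the
time-dependent partial area under the ROC curve. {\em Journal of Statistical
Planning and Inference} {\bf 141}, 3829--3838. arXiv:1103.1963.
\item[] Mann, H. B. and Whitney, D. R. (1947). On a test of whether one of two
random variables is stochastically larger than the other. {\em Annals of
Mathematical Statistics} {\bf 18}, 50--60.
\item[] McClish, D. K. (1989). Analyzing a portion of the ROC curve.
{\em Medical Decision Making} {\bf 9}, 190--195.
\item[] Sherman, R. P. (1994). Maximal inequalities for degenerate
$U$-processes with applications to optimization estimators. {\em Annals of
Statistics} {\bf 22}, 439--459.
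\item[] van der Vaart, A. W. (2000). {\em Asymptotic Statistics}. Cambridge:
Cambridge University Press.
\item[] Wang, Z. and Chang, Y.-C. I. (2011). Marker selection via maximizing
the partial area under the ROC curve of linear risk scores.
{\em Biostatistics} {\bf 12}, 369--385.
\item[] Yang, H., Lu, K., and Zhao, Y. (2017). A nonparametric approach for
partial areas under ROC curves and ordinal dominance curves. {\em Statistica
Sinica} {\bf 27}, 357--371.
\item[] Zhou, M. (n.d.). A novel alternative estimator of pAUC turns out to be
the same good old one. Manuscript, University of Kentucky.
\item[] Zwingmann, T. and Holzmann, H. (2016). Asymptotics for the expected
shortfall. arXiv:1611.07222.
\end{description}

\end{document}
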